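# A Short Proof of Consistent Hierarchical Selection in Generalized Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariates in a generalized linear mixed model are often given a random effect only if they also have a fixed effect. The CREPE penalty of Hui, Müller and Welsh (2017) builds in this hierarchy, and their main theorem gives estimation and selection consistency when the number of fixed effects grows more slowly than the number of clusters. In this article, we derive that theorem from one inequality. We use the original conditions, with the orders of the adaptive weights read as exact and uniform, and we drop the condition on third derivatives. The same inequality places the estimator within $o_p(n^{-1/2})$ of the maximum likelihood estimator for the true submodel. Asymptotic normality follows under uniform moment and smoothness bounds and a growth condition. Two examples show that the original conditions alone do not give normality.

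**Keywords:** adaptive LASSO, basic inequality, mixed models, oracle property, penalized likelihood, variable selection

## 1 Introduction

Penalized likelihood methods for mixed models are usually justified by an oracle property: the estimator discards the zero effects, and estimates the others as well as if the true model were known. Bondell et al. (2010) and Ibrahim et al. (2011) obtained such results for a fixed number of covariates. Hui et al. (2017) introduced CREPE (Composite Random Effects PEnalty), which links the fixed and random effects of each covariate, and allowed the number of fixed effects to diverge. Their Theorem 1 gives estimation and selection consistency, and their Theorem 2 adds a normal limit.

Hui et al. (2017) describe their proofs as following the outline of Fan and Peng (2004), which extends that of Fan and Li (2001). We have not consulted their supplement, so our comparison is with this outline, which has three stages. First, the objective is expanded on a shrinking sphere, with bounds on a third-order remainder and on the difference between observed and expected information. Second, its partial derivatives are expanded to find their signs near zero. Third, the penalized score equations are expanded. General results for convex, decomposable penalties (Negahban et al. (2012)) offer no shortcut, since CREPE is not convex.

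We maximize over a ball of fixed radius, and compare the maximizer with an arbitrary point of the true submodel. This gives one inequality. Substituting the true parameter gives the rate of convergence. Substituting the projection of the maximizer onto the submodel gives selection consistency. Substituting the oracle estimator shows that the two estimators are equivalent. The argument needs no third derivatives, no expected information, no law of large numbers, and no penalized score equations.

The ingredients have precedents. Comparing objective values is the "basic inequality" method of LASSO theory (Bühlmann and van de Geer (2011)). Comparison with a projection was used for bridge estimators by Huang et al. (2008), and recently in a mixed model by Nakashima et al. (2026). Direct comparison with the oracle estimator is central to Fan et al. (2014). We bound the score through the expectation of a likelihood ratio, a device used by Sweeting (1980). Our contribution is to combine these ideas with an elementary bound on the CREPE penalty.

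We prove both parts of Theorem 1 of Hui et al. (2017), over the whole range of dimensions and tuning parameters allowed there. The condition on the weights must be read as including lower bounds, since the theorem is otherwise false. Their Theorem 2 is false as printed, and we prove an amended version. We also transfer the consistency proof to conditions stated in terms of the random effects covariance matrix, which avoids a singularity in the original parameterization. Complete proofs are in the Supplementary Material at the end of this article.

## 2 Hierarchical Selection using CREPE

Consider $n$ independent clusters of bounded size $m$. Given $b_i\sim\mathcal N(0,\Sigma)$, the responses $y_{ij}$ of cluster $i$ are independent and come from an exponential family with dispersion $\phi$ and linear predictor $x_{ij}^T\beta+z_{ij}^Tb_i$. The $p$ covariates are split into a set $\alpha_f$ of $p_f$ covariates having only a fixed effect, and a set $\alpha_c$ of $p_c$ composite covariates having both effects. Write $\Sigma=\Gamma\Gamma^T$ with $\Gamma$ square, and let $\gamma_k$ be the row of $\Gamma$ belonging to $k\in\alpha_c$. The parameter is $\Psi=(\beta,\phi,\mathrm{vec}\,\Gamma)$, with $\phi$ omitted if it is known. The marginal log-likelihood is $\ell=\sum_{i=1}^n\ell_i$.

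For a tuning parameter $\lambda>0$ and positive, possibly random weights $w_k$ and $v_k$, the CREPE objective is

$$\ell_{pen}(\Psi)=\ell(\Psi)-n\rho(\Psi),\qquad \rho(\Psi)=\lambda\sum_{k=1}^p w_k\left(\beta_k^2+1_{\{k\in\alpha_c\}}v_k\|\gamma_k\|\right)^{1/2}.\tag{1}$$

Here $\|\cdot\|$ is the Euclidean norm, or the operator norm for matrices.

Let $\Psi_0$ be the true parameter, and let $p_{0f}$ count the non-zero $\beta_{0k}$ with $k\in\alpha_f$. Throughout, $p_c$ is fixed and

$$r=(p_f/n)^{1/2}\to0.$$

We make three conventions of this setting explicit. The true model is hierarchical, so that $\gamma_{0k}\ne0$ implies $\beta_{0k}\ne0$. The finitely many $\beta_{0k}$ with $k\in\alpha_c$ stay bounded. In rates, $p_f$ and $p_{0f}$ are taken to be at least one.

Partition $\Psi=(\Psi_1,\Psi_2)$, where $\Psi_2$ collects the $\beta_k$ with $\beta_{0k}=0$ and the rows $\gamma_k$ with $\gamma_{0k}=0$. Thus $\Psi_0=(\Psi_{01},0)$.

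## 3 Asymptotic Properties

Put $F=-\ell/n$ and $H=\nabla^2F$. We number the conditions as Hui et al. (2017) do. The constants in them do not depend on $n$.

**(C1)** For some $c_1>0$, the eigenvalues of $H(\Psi_0)$ lie in $(c_1,1/c_1)$.

**(C2)** For each $\epsilon>0$ there is a $\delta>0$ such that, for large $n$, the eigenvalues of $H(\Psi)$ lie in $((1-\epsilon)c_1,(1+\epsilon)/c_1)$ throughout $\|\Psi-\Psi_0\|<\delta$.

**(C3)** Near $\Psi_0$, each third derivative of $\ell$ exists and is dominated by a square integrable random variable.

**(C4)** For some $c_2>0$, $\min_{\beta_{0k}\ne0}\beta_{0k}^2+\min_{\gamma_{0k}\ne0}\|\gamma_{0k}\|\ge c_2$.

**(C5)** Uniformly in $k$,

- $w_k=O_p(1)$ if $\beta_{0k}\ne0$, and $1/w_k=O_p(r^\nu)$ if $\beta_{0k}=0$;
- $v_k=O_p(1)$ if $\gamma_{0k}\ne0$, and $1/v_k=O_p(r^\nu)$ if $\gamma_{0k}=0$;
- $1/w_k=O_p(1)$ if $k\in\alpha_c$.

**(C6)** (a) $\lambda\sqrt{np_{0f}}\to0$; (b) $\lambda(n/p_f)^{(\nu+3)/4}\to\infty$.

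Because $H$ is random, we require (C1) and (C2) only with probability tending to one. Hui et al. (2017) write (C5) by assigning order $O_p(1)$ to the weights of non-zero effects and order $O_p(r^{-\nu})$ to those of zero effects. These cannot be meant as mere upper bounds, since zero weights would then qualify and the estimator would be unpenalized. We read them as exact orders, uniform in $k$, and (C5) lists the part of this reading that we use.

Let $K$ be the closed ball of radius $\delta$ about $\Psi_0$. By (C2), we can fix $\delta>0$ so that the event

$$E_n=\{\text{the eigenvalues of }H(\Psi)\text{ lie in }[c,C]\text{ for all }\Psi\in K\}$$

has probability tending to one, where $c=c_1/2$ and $C=2/c_1$. By (C4) and the conventions of Section 2, we can also take $\delta$ so small that

$$\beta_k^2+\|\gamma_k\|\ge c_2/2\quad\text{on }K,\text{ whenever }\gamma_{0k}\ne0.\tag{2}$$

Let $K_1=\{\Psi\in K:\Psi_2=0\}$. Take $\hat\Psi$ to be any maximizer of $\ell_{pen}$ over $K$, and take the oracle estimator $\Psi^*$ to be any maximizer of $\ell$ over $K_1$. Both exist by compactness.

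**Theorem 1.** *Assume (C1), (C2), (C4)–(C6) and $\nu\ge1$. Then $\hat\Psi$ is a local maximizer of (1) with probability tending to one, and the following hold.*

*(a) Estimation consistency: $\|\hat\Psi-\Psi_0\|=O_p(\sqrt{p_f/n})$.*

*(b) Selection consistency: $P(\hat\Psi_2=0)\to1$.*

*(c) Oracle equivalence: $\|\hat\Psi-\Psi^*\|=o_p(n^{-1/2})$.*

Parts (a) and (b) are Theorem 1 of Hui et al. (2017), without (C3). Part (c) reduces the limiting distribution to a question about unpenalized maximum likelihood.

For that question, (C3) is too weak, because its bounds may depend arbitrarily on $n$. Let $d=\dim(\Psi_1)$, which is of order $p_{0f}$. Write $\nabla_1$ for differentiation in $\Psi_1$, $H_{11}=\nabla_1^2F$, and $\partial_u$ for the derivative in the direction $u\in\mathbb R^d$. Let $J=\mathrm E\,H_{11}(\Psi_0)$.

**(C3′)** The log-likelihood is three times differentiable on $K_1$, and the usual identities $\mathrm E\nabla_1\ell_i(\Psi_0)=0$ and $\mathrm{var}\{\nabla_1\ell(\Psi_0)\}=nJ$ hold. There is a sequence $L=L_n\ge1$ with $Ld/\sqrt n\to0$ such that, for all sequences of non-random unit vectors $u$ and $u'$,

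$$\frac1n\sum_i\mathrm E|u^T\nabla_1\ell_i(\Psi_0)|^3\le L,\qquad \frac1n\sum_i\mathrm E\{u^T\nabla_1^2\ell_i(\Psi_0)u'\}^2\le L^2,\qquad \sup_{K_1}\|\partial_uH_{11}\|=O_p(L).$$

**Theorem 2.** *Assume (C3′) and the conditions of Theorem 1. Let $q$ be fixed, and let $B_n$ be non-random $q\times d$ matrices with $B_nB_n^T\to G$. Then*

$$\sqrt n\,B_nJ^{1/2}(\hat\Psi_1-\Psi_{01})\xrightarrow{d}\mathcal N(0,G).\tag{3}$$

The normalization is that of Fan and Peng (2004). Hui et al. (2017) print $(nJ)^{-1/2}$ in place of $J^{1/2}$. We take this to be a misprint, as it makes the left side tend to zero.

When $L$ is bounded, the growth condition in (C3′) is $p_{0f}^2/n\to0$, a threshold familiar from Portnoy (1988); see also Gauss and Nagler (2024). For $1\le\nu\le3$ it already follows from (C6), because for large $n$

$$p_{0f}^2/n\le(p_f/n)^{(\nu+3)/4}\sqrt{np_{0f}}\to0.$$

The coordinatewise conditions (E)–(G) of Fan and Peng (2004) give the bounds in (C3′) with $L=O(d^{3/2})$. The growth condition is then $d^5/n\to0$, which is theirs, applied only to the non-zero parameters.

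Condition (C1) has a limitation. The likelihood depends on $\Gamma$ only through $\Gamma\Gamma^T$, and the derivative of this map has a non-trivial kernel if $p_c\ge2$ or if a row of $\Gamma_0$ is zero. In these cases the Fisher information is singular, and (C1) cannot be expected to hold; see Ekvall and Bottai (2022) on singularities at zero scale parameters. Our proof also works when curvature is measured in $\Sigma$, where this obstruction is absent.

Since $\|\gamma_k\|=\Sigma_{kk}^{1/2}$, the objective (1) is a function of $\theta=(\beta,\phi,\mathrm{vech}\,\Sigma)$. Let $\theta_2$ collect the truly zero $\beta_k$ and the entries in the truly zero rows and columns of $\Sigma$. Let $K'$ consist of the points with $\Sigma$ positive semidefinite in a sufficiently small closed ball of fixed radius about $\theta_0$.

**Theorem 3.** *Assume (C5), (C6) and $\nu\ge1$, and let $\Sigma_0$ be fixed. Suppose that $\ell$ is twice continuously differentiable on $K'$, that $\|\nabla_\theta F(\theta_0)\|=O_p(r)$, and that, with probability tending to one, the eigenvalues of $\nabla_\theta^2F$ lie in a fixed interval $[c,C]\subset(0,\infty)$ throughout $K'$. Then the conclusions of Theorem 1 hold with $\theta$ and $K'$ in place of $\Psi$ and $K$.*

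## 4 Counterexamples

We show that (C1)–(C6) do not imply (3). These examples are not used in the proofs. In both, all true parameters and all weights equal one, so (C4) and (C5) hold. For $\delta<1$, the penalty $\rho$ is smooth on $K$ with Hessian $O(\lambda)$. Hence $\ell_{pen}$ is strictly concave on $K$ with probability tending to one, and choosing another consistent local maximizer cannot help.

### 4.1 Normal Responses

This example uses the bias identified by Neyman and Scott (1948) to show that a growth condition beyond (C6) is needed for every $\nu>3$. Take $m=2$, $p_f=p_{0f}=\lceil\sqrt n\rceil$ and $\lambda=n^{-3/4}/\log n$, so that (C6) holds. Let

$$y_{ij}=\beta_1+(-1)^jx_i^T\beta_{\alpha_f}+b_i+e_{ij},\qquad b_i\sim\mathcal N(0,\gamma_1^2),\quad e_{ij}\sim\mathcal N(0,\phi),$$

where $\sum_ix_ix_i^T=nI$. Within-cluster sums and differences are independent. With $\tau=\phi+2\gamma_1^2$, and up to a constant,

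$$2F=\log\phi+\frac{A+2\|\beta_{\alpha_f}-\bar\beta\|^2}{\phi}+\log\tau+\frac{A'+2(\beta_1-\bar y)^2}{\tau},$$

where $\bar\beta$ is the least squares estimator, $nA\sim\chi^2_{n-p_f}$ and $nA'\sim3\chi^2_{n-1}$.

The distance from $(A,A',\bar y,\bar\beta)$ to $(1,3,1,\beta_{0\alpha_f})$ tends to zero in probability. At these limiting values, $H(\Psi_0)$ is block diagonal, with blocks $2I$, $2/3$ and $\frac19\left(\begin{smallmatrix}5&2\\2&8\end{smallmatrix}\right)$. The formula for $F$ shows that $H$ is continuous there in the four statistics and in $\Psi$, uniformly in the dimension. This gives (C1) and (C2). The third derivatives are bounded on $K$ by quadratic polynomials in the responses, which gives (C3).

With probability tending to one, $\phi^*=A$. Theorem 1(c) therefore gives

$$\sqrt n(\hat\phi-1)\xrightarrow{d}\mathcal N(-1,2),$$

whereas (3) would give $\mathcal N(0,2)$.

### 4.2 Bernoulli Responses

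This example shows that some uniformity is needed for every $\nu\ge1$, even in fixed dimension. Take logistic regression with $m=1$, $p_c=0$, $p_f=2$ and $\lambda=n^{-3/4}$. Let $x_1=\sqrt n(1,-1)^T$, and let the other $x_i$ alternate between $(1,1)^T$ and $(1,-1)^T$. The first observation adds to $H$ a positive semidefinite matrix of norm at most $1/2$. The others contribute a matrix whose eigenvalues are bounded above and away from zero on $K$. Thus (C1)–(C6) hold.

Put $t=\sqrt n(\beta_1^*-\beta_2^*)$, which is $O_p(1)$ by Theorem 1. Its likelihood equation is

$$t/8=W_n+y_1-\frac{e^t}{1+e^t}+o_p(1),$$

where $W_n$ is $n^{-1/2}$ times the sum of $y_i-1/2$ over the $i$ with $x_i=(1,-1)^T$. So $|t-8W_n|\le8+o_p(1)$, and $8W_n\xrightarrow{d}\mathcal N(0,8)$. The information for $t$ tends to $1/8+1/4$, so (3) and Theorem 1(c) would give $t\xrightarrow{d}\mathcal N(0,8/3)$. This is impossible, because $P\{\mathcal N(0,8)>x+9\}>P\{\mathcal N(0,8/3)>x\}$ for large $x$.

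## 5 Discussion

The proof explains the exponent in (C6b). Within distance of order $r$ from the truth, the penalty on the zero parameters is at least of order $\lambda r^{-(\nu+1)/2}$ times their norm. The gradient of $F$ there is at most of order $r$. Condition (C6b) says exactly that the ratio of the first order to the second diverges.

Our results, like the original ones, concern a local maximizer and a fixed number of random effects. They do not show that a particular algorithm finds this maximizer. The curvature conditions are assumed, and checking those of Theorem 3 for a given design and response distribution is a separate task.

## Supplementary Material

### S1 Proof of Theorem 1

*The score.* Let $S=n^{-1/2}\nabla\ell(\Psi_0)$, and let $e_j$ be a coordinate vector. On $E_n$, for $n\ge\delta^{-2}$,

$$\ell(\Psi_0\pm n^{-1/2}e_j)-\ell(\Psi_0)\ge\pm S_j-C/2.$$

The exponential of the left side is a likelihood ratio, so its expectation is at most one. Since $x^2\le e^x+e^{-x}$, we get $\mathrm E(1_{E_n}S_j^2)\le2e^{C/2}$. Summing over coordinates and applying Markov's inequality,

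$$\|\nabla F(\Psi_0)\|=O_p(r),\qquad \|\nabla_1F(\Psi_0)\|=O_p(\sqrt{d/n}).\tag{4}$$

From now on we work on $E_n$.

*The penalty.* On the convex set $K_1$, at most $p_{0f}+p_c$ terms of $\rho$ are non-zero, and they involve disjoint sets of coordinates. Each square root is 1-Lipschitz in $\beta_k$. If $\gamma_{0k}\ne0$, then by (2) its derivative with respect to $\|\gamma_k\|$ is at most $\max(v_k,v_k^{1/2})/\sqrt{2c_2}=O_p(1)$. By the Cauchy–Schwarz inequality, (C5) and (C6a), $\rho$ is therefore Lipschitz on $K_1$ with constant

$$a=O_p(\lambda\sqrt{p_{0f}})=o_p(n^{-1/2}).$$

Because the true model is hierarchical, the remaining part of the penalty at $\hat\Psi$ is

$$R=\rho(\hat\Psi)-\rho(\hat\Psi_1,0)=\lambda\sum_{\beta_{0k}=0}w_k|\hat\beta_k|+\lambda\sum_{k\in\alpha_c,\ \gamma_{0k}=0}w_kg_k\ \ge0,$$

where $g_k=(\hat\beta_k^2+v_k\|\hat\gamma_k\|)^{1/2}-|\hat\beta_k|$.

*The inequality.* Let $\psi=(\psi_1,0)\in K_1$. By definition, $F(\hat\Psi)+\rho(\hat\Psi)\le F(\psi)+\rho(\psi)$. Apply the lower bound on $H$ between $\psi$ and $\hat\Psi$, and the Lipschitz bound between $\psi$ and $(\hat\Psi_1,0)\in K_1$. This gives

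$$\frac c2\|\hat\Psi-\psi\|^2+R\ \le\ \nabla F(\psi)^T(\psi-\hat\Psi)+a\|\hat\Psi_1-\psi_1\|.\tag{5}$$

**(a)** Take $\psi=\Psi_0$. Then (4) and (5) give

$$\|\hat\Psi-\Psi_0\|\le\frac2c\{\|\nabla F(\Psi_0)\|+a\}=O_p(r).$$

Since $r\to0$, with probability tending to one $\hat\Psi$ is interior to $K$, and so is a local maximizer.

**(b)** Take $\psi=(\hat\Psi_1,0)$. Here $\|\nabla F(\psi)\|\le\|\nabla F(\Psi_0)\|+C\|\hat\Psi-\Psi_0\|=O_p(r)$, so (5) gives $R\le O_p(r)\|\hat\Psi_2\|$.

For a bound in the other direction, note that $v_k\|\hat\gamma_k\|=g_k(2|\hat\beta_k|+g_k)$ and $g_k\le(v_k\|\hat\gamma_k\|)^{1/2}$. Hence

$$\|\hat\gamma_k\|\le g_k\left\{2|\hat\beta_k|/v_k+(\|\hat\gamma_k\|/v_k)^{1/2}\right\}.\tag{6}$$

If $\gamma_{0k}=0$, then by (a) and (C5) the term in braces is $O_p(r^\nu+r^{(\nu+1)/2})$. As $\nu\ge1$, we have $r^\nu=O(r^{(\nu+1)/2})$. Using the bounds on $1/w_k$ in (C5),

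$$\|\hat\Psi_2\|\le\sum_{\beta_{0k}=0}|\hat\beta_k|+\sum_{k\in\alpha_c,\ \gamma_{0k}=0}\|\hat\gamma_k\|\le O_p\!\left(\frac{r^{(\nu+1)/2}}{\lambda}\right)R\le O_p\!\left(\frac{r^{(\nu+3)/2}}{\lambda}\right)\|\hat\Psi_2\|.$$

The last multiplier is $o_p(1)$ by (C6b). Whenever it is less than one, $\hat\Psi_2=0$.

**(c)** Take $\psi=\Psi^*$. By (b), $\hat\Psi\in K_1$ with probability tending to one. Since $\Psi^*$ minimizes $F$ on the convex set $K_1$, the gradient term in (5) is then non-positive. Therefore $\|\hat\Psi-\Psi^*\|\le2a/c=o_p(n^{-1/2})$. ∎

### S2 Proof of Theorem 2

This is the classical linearization of the likelihood equations. Put $D=H_{11}(\Psi_0)-J$. By independence and (C3′), $\mathrm E(u^TDu')^2\le L^2/n$ for non-random unit vectors $u$ and $u'$. Summing over coordinates gives $\mathrm E\|Du\|^2\le L^2d/n$ and $\mathrm E\|D\|^2\le L^2d^2/n\to0$. By (C1), the eigenvalues of $J$ therefore lie in $[c,C]$ for large $n$.

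Let $h=\Psi_1^*-\Psi_{01}$. On $E_n$, the inequality $F(\Psi^*)\le F(\Psi_0)$ gives $\|h\|\le2\|\nabla_1F(\Psi_0)\|/c$, which is $O_p(\sqrt{d/n})$ by (4). So with probability tending to one, $\|h\|<\delta$ and $\nabla_1F(\Psi^*)=0$.

Fix $z\in\mathbb R^q$ and put $u=J^{-1/2}B_n^Tz$, which is non-random and bounded. Taylor's theorem for the scalar function $u^T\nabla_1F$ gives, for some $\bar\Psi\in K_1$,

$$0=u^T\nabla_1F(\Psi_0)+u^TJh+u^TDh+\tfrac12h^T\partial_uH_{11}(\bar\Psi)h.$$

The last two terms are $O_p(Ld/n)=o_p(n^{-1/2})$. Together with Theorem 1(c), this yields

$$\sqrt n\,z^TB_nJ^{1/2}(\hat\Psi_1-\Psi_{01})=\sum_{i=1}^nn^{-1/2}u^T\nabla_1\ell_i(\Psi_0)+o_p(1).$$

The summands are independent with mean zero. Their variances sum to $z^TB_nB_n^Tz\to z^TGz$, and their third absolute moments sum to $O(L/\sqrt n)\to0$. The sum thus converges to $\mathcal N(0,z^TGz)$, by Lyapunov's theorem if $z^TGz>0$ and by Chebyshev's inequality otherwise. The Cramér–Wold device gives (3). ∎

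### S3 Proof of Theorem 3

The set $K'$ is compact and convex, and the map $\theta\mapsto(\theta_1,0)$ sends it into itself. The score bound is now an assumption. If $\gamma_{0k}\ne0$, then $\Sigma_{kk}^{1/2}$ is Lipschitz and bounded away from zero on $K'$, so the Lipschitz bound on $\rho$ persists. Hence (5), part (a), and the bound $R\le O_p(r)\|\hat\theta_2\|$ follow as in S1. By (a), with probability tending to one $\hat\theta$ lies strictly inside the ball, and so is a local maximizer over the parameter space.

For (b), suppose $\gamma_{0k}=0$, and let $s_k$ be the norm of row $k$ of $\hat\Sigma$. Part (a) gives $s_k=O_p(r)$. Since $\hat\Sigma_{kl}^2\le\hat\Sigma_{kk}\hat\Sigma_{ll}$, we also have $s_k/M\le\|\hat\gamma_k\|$, where $M^2=\max_{K'}\mathrm{tr}\,\Sigma$. As $g_k$ increases with $\|\hat\gamma_k\|$, inequality (6) holds with the same $g_k$ and with $s_k/M$ replacing $\|\hat\gamma_k\|$ on both sides. Moreover,

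$$\|\hat\theta_2\|\le\sum_{\beta_{0k}=0}|\hat\beta_k|+\sum_{k\in\alpha_c,\ \gamma_{0k}=0}s_k.$$

The last step of (b) in S1 now applies, and the proof of (c) is unchanged. ∎

## References

Bondell, H. D., Krishna, A., and Ghosh, S. K. (2010). Joint variable selection for fixed and random effects in linear mixed-effects models. *Biometrics* **66**, 1069–1077.

Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data.* Springer.

Ekvall, K. O. and Bottai, M. (2022). Confidence regions near singular information and boundary points with applications to mixed models. *The Annals of Statistics* **50**, 1806–1832.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* **96**, 1348–1360.

Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. *The Annals of Statistics* **32**, 928–961.

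Fan, J., Xue, L., and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *The Annals of Statistics* **42**, 819–849.

Gauss, J. and Nagler, T. (2024). Asymptotics for estimating a diverging number of parameters – with and without sparsity. arXiv:2411.17395.

Huang, J., Horowitz, J. L., and Ma, S. (2008). Asymptotic properties of bridge estimators in sparse high-dimensional regression models. *The Annals of Statistics* **36**, 587–613.

Hui, F. K. C., Müller, S., and Welsh, A. H. (2017). Hierarchical selection of fixed and random effects in generalized linear mixed models. *Statistica Sinica* **27**, 501–518.

Ibrahim, J. G., Zhu, H., Garcia, R. I., and Guo, R. (2011). Fixed and random effects selection in mixed effects models. *Biometrics* **67**, 495–503.

Nakashima, S., Okazaki, A., and Kawano, S. (2026). Outcome-adaptive lasso with a mixed-effects model under partial interference. arXiv:2608.16365.

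Negahban, S. N., Ravikumar, P., Wainwright, M. J., and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science* **27**, 538–557.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1–32.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *The Annals of Statistics* **16**, 356–366.

Sweeting, T. J. (1980). Uniform asymptotic normality of the maximum likelihood estimator. *The Annals of Statistics* **8**, 1375–1381.
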